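\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tmix}{\tau_{\operatorname{mix}}}

\title{A Short Proof of the Mixing Time Bound for Hit-and-Run Monte Carlo in Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bou-Rabee, Eberle and Oberd\"orster showed that Hit-and-Run with a Gaussian target mixes in total variation at its Wasserstein contraction rate, which is ballistic for some covariances. Most of their proof is spent on a relative entropy estimate for the singular transition density. We give a short, self-contained proof that never uses this density. The difference of two starting points is expanded in the next $2d+1$ random directions, and a shift of the Gaussian noise removes one term of the expansion at each step. The resulting bound has explicit constants, is scale invariant, and involves only the $L^1$-Wasserstein distance between the initial distribution and the target.
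\end{abstract}

\section{Introduction}

Hit-and-Run is a Markov chain Monte Carlo method that repeatedly draws a random line through its current state and resamples the state from the target restricted to that line. It goes back to Turchin \cite{Turchin} and Smith \cite{Smith}. If only lines parallel to the coordinate axes are allowed, it becomes the random-scan Gibbs sampler.

For uniform distributions on convex bodies, Lov\'asz \cite{Lovasz} proved polynomial mixing from a warm start, and Lov\'asz and Vempala \cite{LV} treated arbitrary interior starting points. Chen and Eldan \cite{CE}, and recently Kook and Vempala \cite{KV} and Zhang \cite{Zhang}, related the speed of convergence to isoperimetric constants of the body. For smooth, strongly log-concave targets on $\R^d$ with condition number $\kappa$, Ascolani, Lavenant and Zanella \cite{ALZ} obtained entropy contraction at the diffusive rate $(\kappa d)^{-1}$.

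Bou-Rabee, Eberle and Oberd\"orster \cite{BEO} proved that convergence to a Gaussian target $\gamma^\C=\N(0,\C)$ can be much faster. It is governed by
\begin{equation}\label{eq:rho}
\rho\ =\ \frac12\inf_{|\zeta|=1}\E\Bigl(\zeta\cdot\frac{\C^{-1/2}v}{|\C^{-1/2}v|}\Bigr)^2,
\end{equation}
where $v$ is the direction of the line. In dimension two, for instance, $\rho$ has the ballistic order $\kappa^{-1/2}$.

To state their theorem, let $m$ and $M$ be the smallest and largest eigenvalues of $\C^{-1}$, and put $\kappa=M/m$ and $K=\max(\kappa,M,m^{-1})$. Let $\W_p$ be the $L^p$-Wasserstein distance for the norm $|\C^{-1/2}\,\cdot\,|$, and let $\TV(\nu,\eta)=\sup_A|\nu(A)-\eta(A)|$. Writing $\pi$ for the transition kernel, set
\[ \tmix(\eps,\nu)\ =\ \inf\bigl\{n:\TV(\nu\pi^n,\gamma^\C)\le\eps\bigr\}. \]
Theorem~2 of \cite{BEO} asserts that, with absolute constants $C,C'>0$,
\begin{equation}\label{eq:BEO}
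\tmix(\eps,\nu)\ \le\ C\rho^{-1}\log\bigl(C'Kd\,\eps^{-1}\,\W_2(\nu,\gamma^\C)\bigr).
\end{equation}
The logarithm has to be read as bounded below by a positive constant, say $1$, since otherwise the right side tends to $-\infty$ as $\nu$ approaches $\gamma^\C$.

The proof in \cite{BEO}, the only one we know of, combines a short contraction argument with a long estimate of the overlap between $\pi(x,\cdot)$ and $\pi(\tilde x,\cdot)$. The densities of these measures blow up at $x$ and $\tilde x$. Their relative entropy is split into nine pieces with the help of a cutoff radius, and the pieces are bounded one by one. Pinsker's inequality then gives a bound with state-dependent constants, which are averaged before the radius is chosen.

\paragraph{Main result for Hit-and-Run}
We prove that, for every initial distribution $\nu$ and every $\eps>0$,
\begin{equation}\label{eq:main}
\tmix(\eps,\nu)\ \le\ \rho^{-1}\Bigl(2+\log_+\bigl(\sqrt\kappa\,d\,\eps^{-1}\,\W_1(\nu,\gamma^\C)\bigr)\Bigr),
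\end{equation}
where $\log_+=\max(\log,0)$. Since $\sqrt\kappa\le K$ and $\W_1\le\W_2$, this gives \eqref{eq:BEO} with $C=3$ and $C'=1$.

The simplification comes from estimating the overlap after $2d+1$ steps instead of one. A single step forgets any displacement of the starting point along its own direction. We therefore write $\tilde x-x$ as a linear combination of the next $2d+1$ directions and let each step remove its own term. Holding the other terms in place requires a translation of the Gaussian noise, and the length of this translation bounds the total variation distance. The outcome is Lemma~\ref{lem:overlap}, a Lipschitz estimate that is uniform over the state space and replaces Lemmas~4 and~5 of \cite{BEO}.

The general techniques used here are known. The linear recursion for the chain and the contraction lemma are taken from \cite{BEO} and proved again below. The contraction computation goes back to Strohmer and Vershynin \cite{SV}. Contracting first and coalescing afterwards is the one-shot coupling scheme of Roberts and Rosenthal \cite{RR}. Closest to our strategy is the work of Pillai and Smith \cite{PS} on Kac's walk. They fix the update directions, perturb many updates at once, and control the perturbation through the smallest singular value of a random matrix. Steering one chain onto another by shifts also underlies the regularization bounds of Altschuler and Chewi \cite{AC} and of Bou-Rabee, Cox and Schieven \cite{BCS}. Our contribution is a choice of shift for Hit-and-Run in which the only random matrix to be inverted has independent Gaussian entries.

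\paragraph{General lemma for Gaussian linear systems}
The coefficients of the expansion are controlled by the following classical fact. It amounts to the formula for the mean of an inverse Wishart matrix \cite[Section~3.2]{Muirhead}, and we include the standard geometric proof.

\begin{lemma}\label{lem:system}
Let $b\in\R^d$, and let $G$ be a $d\times(2d+1)$ matrix with independent $\N(0,1)$ entries. There is a random vector $c=c(G)\in\R^{2d+1}$ such that
\[ Gc=b\quad\text{almost surely}\qquad\text{and}\qquad\E|c|^2=|b|^2/d. \]
\end{lemma}

\begin{proof}
By scaling and rotation invariance, we may take $b=e_1$. Let $q$ be the component of the first row of $G$ orthogonal to the other $d-1$ rows. Then $c=q/|q|^2$ solves $Gc=e_1$. Given those rows, $q$ is a standard Gaussian vector in a subspace of dimension $d+2$. Hence $\E|c|^2=\E[1/\chi^2_{d+2}]=1/d$.
\end{proof}

\paragraph{Organization of paper}
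Section~\ref{sec:sampler} describes the sampler and the effect of shifting its noise. Section~\ref{sec:convergence} proves \eqref{eq:main}. Section~\ref{sec:general}, which is not needed for that proof, gives a companion bound for arbitrary distributions of the directions.

\section{The Hit-and-Run sampler in Gaussian distributions}\label{sec:sampler}

Let $\C$ be positive definite and let $\tau$ be a probability measure on $\mathbb S^{d-1}$. From a state $x$, \emph{generalized Hit-and-Run} draws $v\sim\tau$ and moves to $x+Hv$, where $H$ has density proportional to $h\mapsto\exp(-\frac12|\C^{-1/2}(x+hv)|^2)$. We denote its kernel by $\pi$. \emph{Hit-and-Run} is the case of uniform $\tau$.

We work in the natural coordinates $y=\C^{-1/2}x$, in which the target is $\N(0,I_d)$. Put
\[ u=\frac{\C^{-1/2}v}{|\C^{-1/2}v|}\qquad\text{and}\qquad\Pi_u=I_d-uu^T. \]
The chosen line consists of the points $\Pi_uy+tu$ with $t\in\R$. Since $|\Pi_uy+tu|^2=|\Pi_uy|^2+t^2$, the resampled value of $t$ is standard normal. The chain is therefore $X_k=\C^{1/2}Y_k$, where
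\begin{equation}\label{eq:rec}
Y_k\ =\ \Pi_{u_k}Y_{k-1}+Z_ku_k.
\end{equation}
Here the $u_k$ are copies of $u$, the $Z_k$ are standard normal, and all are independent of each other and of $Y_0$. Because $\Pi_u\Pi_u^T+uu^T=I_d$, a step in any fixed direction preserves $\N(0,I_d)$. In particular $\gamma^\C\pi=\gamma^\C$.

Now fix the directions $u_1,\dots,u_n$. Then $Y_n=\Phi_n(Y_0,Z)$ is a linear function of the pair formed by the starting point and the noise $Z=(Z_1,\dots,Z_n)$. Suppose that $a\in\R^n$ satisfies $\Phi_n(\tilde y-y,a)=0$. By linearity $\Phi_n(y,Z)=\Phi_n(\tilde y,Z+a)$. Applying the map $\Phi_n(\tilde y,\cdot)$ cannot increase total variation, so
\begin{equation}\label{eq:shift}
\begin{aligned}
\TV\bigl(\law\Phi_n(y,Z),\,\law\Phi_n(\tilde y,Z)\bigr)\ &\le\ \TV\bigl(\N(a,I_n),\N(0,I_n)\bigr)\\
&=\ \mathbb P\bigl(|Z_1|\le|a|/2\bigr)\ \le\ |a|/2.
\end{aligned}
\end{equation}
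The shift $a$ may depend on all $n$ directions, since they are fixed and the noise is independent of them.

\section{Convergence of Hit-and-Run}\label{sec:convergence}

\subsection{Wasserstein contraction}

By \eqref{eq:rho}, $2\rho$ is the smallest eigenvalue of $S=\E\,uu^T$. Since $\tr S=1$,
\begin{equation}\label{eq:rhod}
\rho\ \le\ \frac1{2d}.
\end{equation}
For uniform $\tau$ we also have $\rho>0$, because $u$ is not confined to a hyperplane.

If two copies of \eqref{eq:rec} share their directions and their noise, then in $n$ steps their difference is multiplied by $P_n=\Pi_{u_n}\cdots\Pi_{u_1}$.

\begin{lemma}\label{lem:contr}
For every $\tau$, every $z\in\R^d$ and every $n\ge0$,
\[ \E|P_nz|^2\ \le\ (1-2\rho)^n|z|^2\ \le\ e^{-2\rho n}|z|^2. \]
\end{lemma}

\begin{proof}
We have $\E|\Pi_uz|^2=|z|^2-z\cdot Sz\le(1-2\rho)|z|^2$. Iterate, using the independence of the directions.
\end{proof}

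In particular, one step contracts $\W_2$ by the factor $1-\rho$. Although we shall not need it, the sharpness of this rate \cite[Lemma~3]{BEO} can also be read off from \eqref{eq:rec}. The mean after one step from $y$ is $(I_d-S)y$. If two starting points differ by an eigenvector of $S$ with eigenvalue $2\rho$, the distance between the means shrinks by exactly the factor $1-2\rho$. By Jensen's inequality, no coupling achieves a smaller factor.

\subsection{Mixing of Hit-and-Run}

The main theorem says that, after a delay of $2d+1$ steps, the same exponential decay holds in total variation.

\begin{theorem}\label{thm:main}
Let $\pi$ be the Hit-and-Run kernel with target $\gamma^\C$. For all probability measures $\nu,\eta$ on $\R^d$ and all $n\ge0$,
\begin{equation}\label{eq:decay}
\TV\bigl(\nu\pi^{n+2d+1},\,\eta\pi^{n+2d+1}\bigr)\ \le\ \sqrt\kappa\,d\,e^{-\rho n}\,\W_1(\nu,\eta).
\end{equation}
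Consequently, the mixing time bound \eqref{eq:main} holds for every $\nu$ and every $\eps>0$.
\end{theorem}

It follows from Lemma~\ref{lem:contr} and the overlap bound of the next subsection, where the proof is completed.

\subsection{Multi-step overlap of Hit-and-Run}

\begin{lemma}\label{lem:overlap}
For Hit-and-Run and all $x,\tilde x\in\R^d$,
\[ \TV\bigl(\pi^{2d+1}(x,\cdot),\,\pi^{2d+1}(\tilde x,\cdot)\bigr)\ \le\ \sqrt\kappa\,d\,\bigl|\C^{-1/2}(\tilde x-x)\bigr|. \]
\end{lemma}

\begin{proof}
Let $\ell=2d+1$, $y=\C^{-1/2}x$ and $\tilde y=\C^{-1/2}\tilde x$. Realize the uniform directions as $v_k=g_k/|g_k|$, with independent $g_1,\dots,g_\ell\sim\N(0,I_d)$. Lemma~\ref{lem:system} gives coefficients $c=c(g_1,\dots,g_\ell)$ such that
\[ \tilde x-x=\sum_{j=1}^\ell c_jg_j\qquad\text{and}\qquad\E|c|^2=|\tilde x-x|^2/d. \]
Define
\[ r_k=\sum_{j=k+1}^\ell c_j\,\C^{-1/2}g_j\quad(0\le k\le\ell),\qquad a_k=u_k\cdot r_k\quad(1\le k\le\ell). \]
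Then $r_0=\tilde y-y$ and $r_\ell=0$. Since $r_{k-1}-r_k$ is parallel to $u_k$,
\[ r_k\ =\ \Pi_{u_k}r_k+a_ku_k\ =\ \Pi_{u_k}r_{k-1}+a_ku_k. \]
This is the recursion \eqref{eq:rec} with noise $a$, so $\Phi_\ell(\tilde y-y,a)=r_\ell=0$. Applying \eqref{eq:shift} conditionally on $g_1,\dots,g_\ell$ and averaging gives
\[ \TV\bigl(\pi^\ell(x,\cdot),\,\pi^\ell(\tilde x,\cdot)\bigr)\ \le\ \tfrac12\,\E|a|. \]

To bound $\E|a|$, let $R^2=\sum_{j=2}^\ell|\C^{-1/2}g_j|^2$, so that $\E R^2=2d\tr\C^{-1}\le2d^2M$. By Cauchy--Schwarz, $|a_k|\le|r_k|\le|c|R$ for all $k\ge1$. As $a_\ell=0$, it follows that $|a|\le\sqrt{2d}\,|c|R$. A second use of Cauchy--Schwarz yields
\[ \tfrac12\,\E|a|\ \le\ \tfrac12\sqrt{2d\;\E|c|^2\;\E R^2}\ \le\ \sqrt M\,d\,|\tilde x-x|\ \le\ \sqrt\kappa\,d\,|\tilde y-y|.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start two chains from any coupling $(X_0,\tilde X_0)$ of $\nu$ and $\eta$, and run them for $n$ steps with common directions and noise. By convexity of total variation, Lemma~\ref{lem:overlap} and Lemma~\ref{lem:contr},
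\begin{align*}
\TV\bigl(\nu\pi^{n+2d+1},\,\eta\pi^{n+2d+1}\bigr)\ &\le\ \E\,\TV\bigl(\pi^{2d+1}(X_n,\cdot),\,\pi^{2d+1}(\tilde X_n,\cdot)\bigr)\\
&\le\ \sqrt\kappa\,d\;\E|P_n(\tilde Y_0-Y_0)|\ \le\ \sqrt\kappa\,d\,e^{-\rho n}\,\E|\tilde Y_0-Y_0|.
\end{align*}
Minimizing over the initial coupling proves \eqref{eq:decay}.

For \eqref{eq:main} we may assume $\W_1(\nu,\gamma^\C)<\infty$. Choose $\eta=\gamma^\C$ and
\[ n=\Bigl\lceil\rho^{-1}\log_+\bigl(\sqrt\kappa\,d\,\eps^{-1}\,\W_1(\nu,\gamma^\C)\bigr)\Bigr\rceil. \]
Then \eqref{eq:decay} gives $\tmix(\eps,\nu)\le n+2d+1$. The rounding and the extra steps together cost at most $2d+2\le4d\le2\rho^{-1}$, by \eqref{eq:rhod}.
\end{proof}

\section{Mixing of generalized Hit-and-Run}\label{sec:general}

A Lipschitz bound like \eqref{eq:decay} cannot hold for every $\tau$. For $d\ge2$, the random-scan Gibbs sampler leaves a given coordinate untouched for $n$ steps with positive probability. If an additive error is allowed, however, \eqref{eq:shift} covers every $\tau$, and the factor $\sqrt\kappa$ disappears. The argument uses that the chain is Gaussian once its directions are fixed. Ganguly and Gheissari \cite{GG} and Bristiel \cite{Bristiel} condition on the updates in the same way for Glauber dynamics of the Gaussian free field.

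\begin{theorem}\label{thm:general}
Let $\pi$ be the kernel of generalized Hit-and-Run with target $\gamma^\C$, and define $\rho$ by \eqref{eq:rho} with $v\sim\tau$. For all probability measures $\nu,\eta$ on $\R^d$ and all $n\ge1$,
\[ \TV(\nu\pi^n,\eta\pi^n)\ \le\ 2d\,e^{-2\rho n}+e^{-\rho n}\,\W_1(\nu,\eta). \]
\end{theorem}

\begin{proof}
Fix $x,\tilde x$, with natural coordinates $y,\tilde y$. Given the directions, write $\Phi_n(y,z)=P_ny+Bz$ with a $d\times n$ matrix $B$. Each step preserves $\N(0,I_d)$, so $P_nP_n^T+BB^T=I_d$. If the operator norm satisfies $\|P_n\|^2\le\frac12$, then $BB^T\succeq\frac12I_d$, and
\[ a=-B^T(BB^T)^{-1}P_n(\tilde y-y) \]
satisfies $\Phi_n(\tilde y-y,a)=0$ and $|a|^2\le2|P_n(\tilde y-y)|^2$. By Markov's inequality and Lemma~\ref{lem:contr},
\[ \mathbb P\bigl(\|P_n\|^2>\tfrac12\bigr)\ \le\ 2\sum_{i=1}^d\E|P_ne_i|^2\ \le\ 2d\,e^{-2\rho n}. \]
Bound the conditional total variation distance by $1$ on this event, and by \eqref{eq:shift} on its complement. Using Lemma~\ref{lem:contr} once more gives
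\[ \TV\bigl(\pi^n(x,\cdot),\pi^n(\tilde x,\cdot)\bigr)\ \le\ 2d\,e^{-2\rho n}+e^{-\rho n}|\tilde y-y|. \]
Integrate against a coupling of $\nu$ and $\eta$, and minimize over the coupling.
\end{proof}

For $\rho>0$ and $\eps\le1$, it follows that
\[ \tmix(\eps,\nu)\ \le\ \Bigl\lceil\rho^{-1}\log\Bigl(2\eps^{-1}\bigl(\sqrt d+\W_1(\nu,\gamma^\C)\bigr)\Bigr)\Bigr\rceil. \]

\end{document}
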